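# Pricing a Pool with New Arrivals: Approximation, Hardness and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of dynamic pricing, unit-demand customers check the price at Poisson times and buy at the first acceptable price they see. When everyone is present from the start, an optimal non-adaptive policy is a markdown and can be computed efficiently. Cui, Jia and Lavastida, who introduced the model, left open what happens when **new customers arrive**. We study finitely many cohorts with arbitrary known arrival times, a common monitoring rate and a common (possibly zero) departure rate. We give a *polynomial-time approximation scheme* for the optimal non-adaptive policy. If cohort sizes are Poisson and only sales are observed, its guarantee also holds against adaptive policies. Unless P = NP there is no *fully* polynomial scheme; our reduction uses exponentially spread prices written in binary. Finally, suppose that a known pattern of Poisson waves, starting at time zero, brings $n$ customers in expectation, with one unknown valuation distribution on $k$ prices. Then learn-then-earn has regret $\tilde O(k^{1/3}n^{2/3})$, and there is a market with three prices and two waves in which every policy has regret $\Omega(n^{2/3})$.

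## 1 Introduction

Consider a retailer who sells one model of headphones for a year. Some customers know about it at launch, and others discover it after a review or before the holidays. Each looks at the price now and then, buys one pair the first time the price is low enough, and may lose interest in the meantime. A discount reaches those who have been waiting, but it gives away margin to those who have just arrived.

Two special cases are well understood. In the **stream** model each customer sees the price once, so without an inventory limit every instant can be priced on its own. In the **pool** model of [Cui et al., 2023a], all customers are present at the start and monitor the price at Poisson times. There, an optimal non-adaptive policy only lowers the price, and revenue is concave in the time spent at each price [Cui et al., 2023b]. Those authors list new arrivals as an open problem and point out that monotonicity is lost.

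Concavity is lost as well, as Section 5.2 shows. Direct dynamic programming takes time exponential in the number of prices, since the state records how many customers of each valuation remain. If customers watch the price *continuously*, there is a way around this: a low price clears the market of everyone who values the product above it, so the horizon splits into separate problems [Lobel, 2020]. With intermittent monitoring, no price clears the market.

We show that the horizon can nevertheless be split at a small loss. We also show that arrivals make both computation and learning provably hard.

### 1.1 Our Contribution

Inventory is unlimited throughout, and customers are non-strategic.

1. **An Approximation Scheme.** For every fixed $\varepsilon>0$, we compute in polynomial time a non-adaptive policy that earns a $1-\varepsilon$ fraction of the best non-adaptive revenue.

   a) **Continuous Time.** The cohorts may have arbitrary arrival times, valuations and sizes. They share a monitoring rate and a departure rate, and the number of operations depends on neither; see Theorem 3.1. For Poisson cohort sizes, adapting to sales cannot beat this benchmark; see Proposition 2.1.

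   b) **Discrete Time.** Each cohort may also have its own patience distribution and its own monitoring probability, provided these probabilities are bounded below; see Theorem 3.2.

2. **Hardness.** With $k$ prices written in binary, it is NP-hard to earn a $1-k^{-4}$ fraction of the optimum, even without departures; see Theorem 4.1. So the scheme cannot be made fully polynomial unless P = NP.

3. **The Cost of Learning.** Let Poisson waves with a known pattern, starting at time zero, share an unknown valuation distribution.

   a) **Upper Bound.** Learn-then-earn has regret $\tilde O(k^{1/3}n^{2/3})$; see Theorem 5.1.

   b) **Lower Bound.** In one market with three prices and two equal waves, every policy has regret $\Omega(n^{2/3})$; see Theorem 5.2. The worst-case exponent for a fixed number $k\ge3$ of prices is therefore $2/3$, compared with $1/2$ in the stream model.

### 1.2 Literature Review

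**The Stream and the Pool.** The stream model goes back to [Gallego and Van Ryzin, 1994], and its learning version to [Kleinberg and Leighton, 2003]. With $k$ prices it is a bandit problem with regret $\tilde O(\sqrt{kn})$ [Auer et al., 2002]. For a fixed pool without arrivals, [Cui et al., 2023a] gave a learn-then-earn policy with regret $\tilde O(k^{3/4}n^{3/4})$, later improved to $\tilde O(k^{2/3}n^{2/3})$ [Cui et al., 2023b]. Our learning policy follows their template. They also asked for lower bounds. Ours needs a second wave and says nothing about a single pool.

**Patient Customers.** Arrivals lead to price cycles [Conlisk et al., 1984, Liu and Cooper, 2015]. Exact dynamic programs are known for strategic customers [Besbes and Lobel, 2015] and for non-strategic ones [Lobel, 2020]. These models assume that a waiting customer sees every price. The last is our closest algorithmic predecessor, and we borrow from this line the idea of splitting the horizon at low prices.

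**Random Decompositions.** Discarding the few interactions that cross a shifted partition is the idea behind the schemes of [Baker, 1994] and [Arora, 1998]. That a random sample leaves small cells is also classical [Clarkson, 1987]. Our partition must serve all valuations at once, although each valuation accepts a different set of periods.

**Costly Exploration.** The testing step in our lower bound is the revealing-action argument of partial monitoring [Cesa-Bianchi et al., 2006]. Regret above $\sqrt n$ is known for pricing under a markdown constraint [Chen, 2021, Jia et al., 2021] and in the Bass model [Agrawal et al., 2021]. Our seller may raise prices freely, and her customers do not influence each other.

## 2 Model and Preliminaries

The horizon is $[0,1]$ and the price set is $V=\{v_1>\dots>v_k>0\}$. There are $N$ *cohorts*. Cohort $c$ arrives at time $a_c$, has valuation $u_c\in V$ and has expected size $w_c$.

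**Customer Behavior.** After arriving, each customer looks at the price at the times of a Poisson process with rate $\lambda>0$. She departs after an independent exponential time with rate $\gamma\ge0$. She buys one unit and leaves at her first look at a price that is at most her valuation. We call such a price *acceptable*. The pool model is the case $a_c=\gamma=0$, and the stream model is the limit $\gamma/\lambda\to\infty$.

**Policy.** A *calendar*, or non-adaptive policy, is a measurable function $X:[0,1]\to V$. Under $X$, a customer of cohort $c$ is still in the market at time $t\ge a_c$ with probability

$$S_c(t)=\exp\Big(-\gamma(t-a_c)-\lambda\int_{a_c}^t\mathbf 1(X_s\le u_c)\,ds\Big).$$

The expected sales rate and revenue are

$$\mu_t(X)=\lambda\sum_{c:\,a_c\le t,\ u_c\ge X_t}w_cS_c(t),\qquad \mathrm{Rev}(X)=\int_0^1X_t\,\mu_t(X)\,dt. \tag{1}$$

Let $\mathrm{OPT}=\sup_X\mathrm{Rev}(X)$. In Section 3 we also allow the seller to *close* the store. This does not change OPT: posting $v_1$ in place of closing only adds purchases at the buyer's full valuation.

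An *adaptive* policy chooses prices in $V$ using the times of earlier sales and an independent random seed.

**Proposition 2.1** (Calendars Suffice). *Suppose the cohort sizes are independent Poisson variables. Under any adaptive policy, sales have intensity $\mu_t(X)$, where $X$ is the realized price path. The expected revenue is therefore $\mathbb E[\mathrm{Rev}(X)]\le\mathrm{OPT}$.*

*Proof.* Label each customer with her cohort, her look times and her departure time. The labels form a Poisson process. Fix the seed. Until the first sale the price path is deterministic, so purchases along it form a Poisson process with intensity $\mu_t$. Given the time of the first sale, the other labels form a Poisson process restricted to those labels that would not have bought so far. Repeat this argument after each sale. ∎

Sections 3 and 4 use only (1), so they apply to both fixed and Poisson cohort sizes.

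## 3 A Near-Optimal Non-adaptive Policy

**Theorem 3.1** (Approximation Scheme). *For every instance of Section 2 and every $\varepsilon\in(0,1/2)$, a piecewise constant calendar with revenue at least $(1-\varepsilon)\mathrm{OPT}$ can be computed with*

$$(Nk/\varepsilon)^{O(\varepsilon^{-6}\log(1/\varepsilon))}$$

*arithmetic operations and evaluations of the exponential function.*

The revenues being compared are sums of nonnegative terms, so floating-point arithmetic with polynomially many bits suffices. We first solve a discrete-time problem and then reduce to it.

### 3.1 The Slotted Problem

Time consists of slots $1,\dots,T$, and a calendar $x$ posts one price in each slot or closes it. Cohort $c$ has a first slot $a_c$. Each of its customers has not yet departed in slot $t\ge a_c$ with probability $\sigma_c(t)$, where $\sigma_c$ is any non-increasing function. She looks in each slot independently with probability $q_c$.

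If $t_1<t_2<\cdots$ are the cohort's acceptable slots from $a_c$ on, its revenue is

$$w_c\sum_{j\ge1}\sigma_c(t_j)\,q_c(1-q_c)^{j-1}\,x_{t_j}. \tag{2}$$

Let $\mathrm{OPT}_s$ be the largest total revenue. The case $q_c=1$ is the patient-customer model of [Lobel, 2020].

**Theorem 3.2** (Slotted Scheme). *Suppose $q_c\ge q>0$ for all $c$, and let $\varepsilon\in(0,1/2)$. A calendar with revenue at least $(1-2\varepsilon)\mathrm{OPT}_s$ can be computed with $(Nk/(\varepsilon q))^{O(b)}$ arithmetic operations and evaluations of the $\sigma_c$, where $b=O\big(\frac1{\varepsilon q}\log\frac1{\varepsilon q}\big)$.*

A single cohort may earn most of its revenue in late terms of (2), because later prices can be far higher than earlier ones. The next lemma shows that late terms are small compared with the optimum.

**Lemma 3.3** (Late Terms). *Fix a calendar, and let $R_j$ be the sum over all cohorts of the $j$-th term of (2). Then $\sum_jjR_j\le4\,\mathrm{OPT}_s/q$.*

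*Proof.* Close each slot independently with probability $1/2$. The $j$-th acceptable slot of cohort $c$ stays open with probability $1/2$. A customer misses each earlier one with probability $1-q_c/2\ge(1-q_c)(1+q/2)$. In expectation, the term is therefore multiplied by at least $\frac12(1+q/2)^{j-1}\ge jq/4$. The new calendar earns at most $\mathrm{OPT}_s$. ∎

**Shortening the Horizon.** Start a new *run* of slots at the first slot of each cohort, and let $m=\lceil4/(\varepsilon q)\rceil$. In an optimal calendar, close every slot that is preceded in its run by $m$ slots with the same price. This removes only terms with $j>m$ and does not decrease the others. By Lemma 3.3 the loss is at most $\varepsilon\,\mathrm{OPT}_s$.

Now move the open slots of each run to its front, in order. This cannot reduce revenue, since each $\sigma_c$ is non-increasing. We may thus discard all but the first $km$ slots of each run and assume $T\le Nkm$.

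### 3.2 Random Cuts

Fix a calendar and *insert* its open slots one by one, in increasing order of price, breaking ties by time. Each inserted slot is either *kept* or made a *cut*. At any stage, a *piece* is a maximal interval of slots that contains no cut.

Once all slots with price at most $u_c$ have been inserted, we *credit* cohort $c$ with those terms of (2) whose slots lie in the same piece as $a_c$. If $a_c$ is a cut, the cohort gets no credit. Set

$$\theta=\varepsilon q/8,\qquad b=\lceil(2/\theta)\ln(2/\theta)\rceil .$$

**Lemma 3.4** (Decomposition). *For every calendar, the cuts can be chosen so that no piece ever contains more than $b$ kept slots and the total credit is at least the revenue minus $\varepsilon\,\mathrm{OPT}_s$.*

*Proof.* Mark each slot independently with probability $\theta$. When slot $t$ is inserted, make it a cut if it is marked or if its piece already contains $b$ kept slots. This enforces the size bound.

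In the second case, at least $b/2$ kept slots of the piece lie on one side of $t$. So the $\lceil b/2\rceil$ previously inserted slots nearest to $t$ on that side are all unmarked. The identity of those slots depends only on the calendar. The second case therefore has probability at most $2(1-\theta)^{b/2}\le\theta$, and every slot is a cut with probability at most $2\theta$.

When cohort $c$ is credited, every existing cut has a price acceptable to it. Its $j$-th term is thus lost only if one of $t_1,\dots,t_j$ is a cut. By Lemma 3.3, the expected loss is at most $2\theta\sum_jjR_j\le\varepsilon\,\mathrm{OPT}_s$. ∎

### 3.3 The Dynamic Program

A state $(i,I,Y)$ consists of a price index $i$, an interval $I$ of slots, and an assignment $Y$ of prices at most $v_i$ to at most $b$ slots of $I$. The other slots of $I$ are *free*. Let $\mathrm{credit}(i,I,Y)$ be the revenue from the cohorts with valuation $v_i$ and first slot in $I$, under the calendar that posts $Y$ and closes all other slots.

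> **Algorithm 1: Keep or Cut**
>
> Set $\Phi(0,I,Y)=0$. For $i\ge1$, let $\Phi(i,I,Y)$ be the largest of the following values.
>
> - **Advance:** $\mathrm{credit}(i,I,Y)+\Phi(i-1,I,Y)$.
> - **Keep** a free slot $t$ at price $v_i$, if $|Y|<b$: $\Phi(i,I,Y\cup\{(t,v_i)\})$.
> - **Cut** at a free slot $t$, giving it price $v_i$: $\Phi(i,I_{<t},Y_{<t})+\Phi(i,I_{>t},Y_{>t})$.
>
> Return the calendar built by the optimal moves from $(k,[T],\emptyset)$, closing all unpriced slots.

*Proof of Theorem 3.2.* Each move lowers $i$ or the number of free slots, so the recursion terminates. There are $(kT)^{O(b)}$ states.

After an Advance, every free slot of $I$ receives a higher price or stays closed. For the cohorts being credited, the acceptable slots in $I$ are therefore exactly those of $Y$. These cohorts start inside $I$, so their credit is an initial part of their true sum (2). No cohort is credited twice. Hence the returned calendar earns at least $\Phi(k,[T],\emptyset)$.

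Conversely, apply Lemma 3.4 to an optimal calendar of the shortened instance. The insertions in each piece are legal moves of the algorithm. Hence $\Phi(k,[T],\emptyset)\ge(1-2\varepsilon)\mathrm{OPT}_s$. ∎

### 3.4 From Continuous Time to Slots

Rescale time so that $\lambda+\gamma=1$, and let $\Lambda$ be the new horizon. It suffices to lose $O(\varepsilon)\mathrm{OPT}$ for small $\varepsilon$.

For a set of cohorts, let $D_t(p)=\sum w_ce^{-\gamma(t-a_c)}$, summed over its members with $a_c\le t$ and $u_c\ge p$. The *greedy* calendar for this set posts a maximizer of $pD_t(p)$. It needs to change price only at arrival times. No calendar earns from these cohorts at a rate above $\lambda\max_ppD_t(p)$.

Customers who arrive just before the end need separate treatment, for which we use the following lemma.

**Lemma 3.5** (Short Intervals). *Let $0<\ell'\le1$ and $0\le s\le\Lambda-\ell'$. Let $I\subseteq[s-1,s+1]$ be an interval of length $\ell$. Under any calendar, the revenue during $I$ from cohorts with $a_c\le s$ is at most $e^2(\ell/\ell')\mathrm{OPT}$.*

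*Proof.* Follow the calendar until time $s$. Then replay its prices from $I$, stretched over $[s,s+\ell']$. Customers leave at total rate at most one. Their probability of being in the market was thus at most $eS_c(s)$ during $I$, and it is at least $S_c(s)/e$ during the replay. The replay earns at most OPT. ∎

*Proof of Theorem 3.1.* Let $U=\lambda\int_0^\Lambda\max_ppD_t(p)\,dt\ge\mathrm{OPT}$, using all cohorts.

*Two easy cases.* If $\Lambda\le\varepsilon$, the greedy calendar earns at least $e^{-\varepsilon}U$.

Suppose next that $\lambda\le\varepsilon^2$. Customers who arrived at least $1/\varepsilon$ ago contribute at most $e^{-\gamma/\varepsilon}\max_ppD_{t-1/\varepsilon}(p)$ to the greedy objective at time $t$. Their total contribution to $U$ is thus $O(\varepsilon)U$. For the others, $S_c(t)\ge e^{-\varepsilon}e^{-\gamma(t-a_c)}$. So the greedy calendar earns $(1-O(\varepsilon))U$.

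*The final window.* Now assume $\Lambda>\varepsilon$ and $\lambda>\varepsilon^2$, and let $\Lambda_1=\Lambda-\varepsilon^2$. Call a cohort *recent* if $a_c>\Lambda-\varepsilon$. On $[\Lambda_1,\Lambda]$ we post the greedy calendar for the recent cohorts. Whatever was posted earlier, it earns at least $e^{-\varepsilon}$ times what any calendar earns from them in this window. By Lemma 3.5 with $s=\Lambda-\varepsilon$ and $\ell'=\varepsilon$, no calendar earns more than $O(\varepsilon)\mathrm{OPT}$ there from the other cohorts.

*The slots.* Divide $[0,\Lambda_1)$ into $T$ slots of equal length $\Delta\in[\varepsilon^3/2,\varepsilon^3]$. By Lemma 3.5 with $s=\Lambda_1$ and $\ell'=\varepsilon^2$, no calendar earns more than $O(\varepsilon)\mathrm{OPT}$ in the last slot.

Define a slotted instance as follows. A cohort that arrives during slot $j<T$ has first slot $j+1$, and

$$\sigma_c(t)=e^{-\gamma(t\Delta-a_c)},\qquad q_c=q=1-e^{-\lambda\Delta}\ge\varepsilon^5/4 .$$

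Here $a_c$ is the real arrival time. A customer misses the remainder of her arrival slot with probability at least $e^{-\Delta}$. So a slotted calendar earns in continuous time at least $e^{-\Delta}$ times its slotted revenue.

Conversely, take any calendar $X$. Independently for each $t<T$, let $x_{t+1}$ be the price of $X$ at a uniform time in slot $t$, and close slot 1. Consider a cohort that arrives during slot $j$, and let $f_r$ be the fraction of slot $r$ in which $X$ is acceptable to it. Its expected slotted revenue in slot $t+1>j$ is

$$w_c\,\sigma_c(t+1)\,q\ \mathbb E\big[x_{t+1}\mathbf 1(x_{t+1}\le u_c)\big]\prod_{r=j}^{t-1}(1-qf_r).$$

Convexity gives $1-qf_r\ge e^{-\lambda\Delta f_r}$. Hence $\sigma_c(t+1)\prod_r(1-qf_r)\ge e^{-3\Delta}S_c(s)$ for every $s\ge a_c$ in slot $t$. Also $q\ge\lambda\Delta e^{-\Delta}$. The displayed quantity is therefore at least $e^{-4\Delta}$ times the cohort's revenue under $X$ in slot $t$.

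It follows that $\mathrm{OPT}_s$ is at least $e^{-4\Delta}$ times the revenue of $X$ on $[0,\Lambda_1-\Delta]$. Applying Theorem 3.2 on $[0,\Lambda_1)$ completes the proof. ∎

## 4 Hardness

**Theorem 4.1** (No Fully Polynomial Scheme). *For instances with rational data written in binary, it is NP-hard to find a calendar with revenue at least $(1-k^{-4})\mathrm{OPT}$. This holds even for $\lambda=1$ and $\gamma=0$.*

Two intervals *cross* if they overlap and neither contains the other. We use the following known result. Given $L$ intervals with distinct endpoints, it is NP-hard to compute the largest number $\mathrm{MC}$ of crossing pairs that a two-coloring can separate. This is maximum cut on circle graphs [Masuda et al., 1990, Buchheim and Zheng, 2006].

The idea is to let arrivals make two prices tie in each period. The ties are then broken by the preference for posting high prices before low ones, and this preference encodes the cut.

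*Proof.* Replace each interval by $m$ nested copies with adjacent endpoints, where $m$ is a large constant multiple of $L$. Let $T=Lm$. Number the endpoints $1,\dots,2T$, and list the intervals as $[\ell_t,h_t]$ with $\ell_1<\dots<\ell_T$.

*The instance.* The prices are $T^j$ for $j\in[2T]$. Let $\zeta=T^{-2}$ and $\tau=T^{-4}$. Split the last $T\tau$ units of time into $T$ periods of length $\tau$. Cohorts arrive only at the starts of periods.

Let $D_t(p)$ be the total size of the cohorts with valuation at least $p$ that have arrived by period $t$. We prescribe

$$T^jD_t(T^j)=g_t(j):=1+3t\zeta+\zeta\,\mathbf 1(j\in\{\ell_t,h_t\})+\tau\beta_t\,\mathbf 1(j=h_t),$$

with numbers $|\beta_t|\le T$ chosen below. We have $g_t=1+O(1/T)$, and $g_t-g_{t-1}\in[\zeta,5\zeta]$ for $t\ge2$. So $D_1$ and each $D_t-D_{t-1}$ are positive and non-increasing in $j$, and the cohort sizes are nonnegative. All numbers have polynomially many bits.

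*Expanding the revenue.* Write $D_s$ for the function $D_t$ of the period containing time $s$. All integrals below run over the $T$ periods. Using $e^{-z}=1-z+O(z^2)$ in (1),

$$\mathrm{Rev}(X)=\int X_sD_s(X_s)\,ds-\iint_{s'<s}X_s\,D_{s'}(\max\{X_{s'},X_s\})\,ds'ds+O((T\tau)^3).$$

The second integrand equals $\mathbf 1(X_{s'}\le X_s)+O(1/T)$. Hence $\mathrm{Rev}(X)=\Psi(X)+O(T\tau^2)$, where

$$\Psi(X)=\int X_sD_s(X_s)\,ds-\big|\{s'<s:X_{s'}\le X_s\}\big|.$$

Suppose that in period $t$ we replace every price other than $T^{\ell_t}$ and $T^{h_t}$ by $T^{\ell_t}$. Per unit of time changed, the first term gains $\zeta$ and the second changes by at most $T\tau<\zeta$. So in maximizing $\Psi$ we may use only these two prices in period $t$. Let $x_t$ be the fraction of the period spent at $T^{h_t}$.

*The cut.* Pairs of times within one period contribute $O(T\tau^2)$ in total. Two periods $t<t'$ contribute $-\tau^2P_{tt'}$, where

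$$P_{tt'}=\begin{cases}1&\text{if the intervals are disjoint,}\\1-x_t&\text{if they are nested,}\\1-x_t(1-x_{t'})&\text{if they cross.}\end{cases}$$

Let $\chi_{tt'}=x_t(1-x_{t'})+x_{t'}(1-x_t)$, so that $x_t(1-x_{t'})=\frac12\chi_{tt'}+\frac12(x_t-x_{t'})$. Then

$$-\sum_{t<t'}P_{tt'}=-\binom T2+\frac12\sum_{\text{crossing}}\chi_{tt'}+\sum_t\alpha_tx_t$$

for explicit coefficients $|\alpha_t|\le T$. The first term of $\Psi$ is a constant plus $\tau^2\sum_t\beta_tx_t$. We choose $\beta_t=-\alpha_t$, which cancels the linear terms.

Copies of the same interval do not cross. So the sum of the $\chi_{tt'}$ is $m^2$ times the multilinear cut function of the original intervals, evaluated at the average of $x_t$ over each set of copies. Its maximum is $m^2\,\mathrm{MC}$. Therefore

$$\mathrm{OPT}=K+\tau^2\big(\tfrac12m^2\,\mathrm{MC}+O(Lm)\big)$$

for an explicit constant $K$.

Finally, $\mathrm{OPT}\le2T\tau$ and $k=2T$, so a relative error of $k^{-4}$ is an absolute error of $O(Lm\tau^2)$. When $m/L$ is a large enough constant, the revenue of such a calendar determines $\mathrm{MC}$. ∎

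## 5 Learning with New Arrivals

A *market* consists of prices $V\subset(0,1]$, rates $\lambda$ and $\gamma$, and finitely many *waves*. Wave $j$ arrives at time $b_j$, where $0=b_1<b_2<\cdots$. Its size is an independent Poisson variable with mean $n\alpha_j$, where $\alpha_j>0$ and $\sum_j\alpha_j=1$. Valuations are drawn independently from a distribution $F$ on $V\cup\{0\}$.

The seller knows the market and $n$, but not $F$. The *regret* of an adaptive policy is the supremum over $F$ of OPT minus its expected revenue. By Proposition 2.1, the benchmark is the best adaptive policy that knows $F$.

**Theorem 5.1** (Upper Bound).*In every market, some policy has regret $O\big(n^{2/3}(k\log2k)^{1/3}\big)$. The constant depends only on $\lambda$, $\gamma$ and the waves.*

**Theorem 5.2** (Lower Bound). *There is a market with three prices, two equal waves and $\gamma=0$ in which every policy has regret $\Omega(n^{2/3})$.*

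### 5.1 Learn, Then Earn

*Proof of Theorem 5.1.* Let $s=(k\log(2k)/n)^{1/3}$. We may assume that time $s$ precedes both the second wave and the end of the horizon, since otherwise the bound is trivial.

Post each price for time $s/k$. Let $d_i=F([v_i,1])$ and $\nu=n\alpha_1\lambda s/k$. The number of sales at $v_i$ is Poisson with mean $\nu(d_i+O(s))$. Divide it by $\nu$ to obtain $\hat d_i$. Poisson tail bounds give $\mathbb E\max_i|\hat d_i-d_i|=O(s)$.

Under a fixed calendar, a customer's payment is non-decreasing in her valuation. Indeed, raising her valuation can only replace her outcome by an earlier purchase at a price above her old valuation. Let $r_i$ be the average payment at valuation $v_i$, with $r_{k+1}=0$. Then

$$\mathrm{Rev}(X)=n\sum_id_i(r_i-r_{i+1}),$$

and the coefficients $r_i-r_{i+1}$ are nonnegative with sum at most one. Substituting $\hat d$ for $d$ changes every calendar's revenue by at most $n\max_i|\hat d_i-d_i|$.

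Among the calendars that begin with the exploration phase, follow one whose estimated revenue is within $ns$ of the largest. In expectation only $O(ns)$ customers look at the price before time $s$, so this restriction costs $O(ns)$. The regret is $O(ns)$. ∎

We make no claim about the running time of this last optimization.

### 5.2 A Market with Two Optimal Plans

In the market below, the seller can either hold a high price for most of the time before the second wave, or mark down early enough to reach the low-valuation customers. She must choose before either plan shows her how many such customers there are.

Rescale time so that customers look at rate one. We fix a small constant $\eta$, and then a small constant $\beta$. The second wave splits the horizon into two *phases* of lengths $T_1$ and $T_2$, where

$$e^{-T_1}=\eta^4,\qquad e^{-T_2/2}=\kappa:=10\eta^2 .$$

The prices are $H=1$, $M=\beta$ and $L=\beta^2$. These valuations have probabilities $\beta^2/2$, $\beta/2$ and $\xi/2$, and the remaining mass is at zero. Only $\xi$ is unknown. It has the form $\xi=\rho^2\eta^2$ with $\rho\in[1.99,2.01]$.

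Measure revenue in units of $n\beta^2/4$, and let $\mathrm{loss}_\xi(X)=\mathrm{OPT}-\mathrm{Rev}(X)$ in these units. Set $t_0=2\ln(3/\eta)$. For small $\eta$ we have $T_1\ge t_0+3$. Say that $X$ *holds* if it spends less than one unit of $[0,t_0]$ below $H$. Let $z(X)$ be the time it spends at $L$ during $[0,t_0]$.

**Lemma 5.3** (Early Commitment). *There are $\eta$, $\beta$, $\xi^*$ and $c>0$ such that, for all small $\delta>0$ and every calendar $X$:*

*(i) $\mathrm{loss}_{\xi^*\pm\delta}(X)\ge c\,z(X)$;*

*(ii) if $X$ holds, then $\mathrm{loss}_{\xi^*+\delta}(X)\ge c\delta$, and otherwise $\mathrm{loss}_{\xi^*-\delta}(X)\ge c\delta$.*

*Proof.* *Step 1: sorting.* Let $X^\downarrow$ be obtained by sorting each phase of $X$ in decreasing order of price. Let $\mathrm{Inv}(X)$ be the measure of the pairs $t<t'$ in one phase with $X_t<X_{t'}$.

Sorting does not change the probability that a customer survives a phase. Within a phase, she pays at most the highest acceptable price posted at her look times. Sorting preserves the law of this bound and attains it. A customer with valuation $H$ falls short of the bound if she looks exactly twice in the phase, at an inverted pair. Hence

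$$\mathrm{Rev}(X^\downarrow)-\mathrm{Rev}(X)\ge c_1\,\mathrm{Inv}(X) \tag{3}$$

for some $c_1=c_1(\eta,\beta)>0$.

Moreover, $X$ and $X^\downarrow$ differ on a set of measure at most $8\sqrt{\mathrm{Inv}(X)}$. To see this, fix a phase and one of the two gaps between prices. The times at which only $X^\downarrow$ is above the gap have the same measure as those at which only $X$ is. Every pair formed from these two sets is inverted.

*Step 2: the limit $\beta\to0$.* A sorted calendar is given by its times $h,m,l$ at the three prices in phase 1 and $h',m',l'$ in phase 2. Purchases below the buyer's valuation contribute $O(\beta)$. The revenue therefore converges uniformly to

$$(1-e^{-h})+(1-e^{-m})+\xi(1-e^{-l})+A_H(1-e^{-h'})+A_M(1-e^{-m'})+A_L(1-e^{-l'}),$$

where

$$A_H=1+\eta^4,\qquad A_M=1+y^2,\qquad y^2=e^{-m-l},\qquad A_L=\xi(1+e^{-l})<\kappa .$$

In phase 2, splitting the time between $H$ and $M$ equalizes their marginal revenues at $\kappa\sqrt{A_HA_M}>A_L$. So the unique optimum has $l'=0$ and value $A_H+A_M-2\kappa\sqrt{A_HA_M}$.

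For fixed $y$, the terms depending on $l$, together with the summand $y^2$ of $A_M$, equal $y^2(1-e^l)+\xi(1-e^{-l})$. Their unique maximizer is $e^l=\max\{1,\sqrt\xi/y\}$, with value $(\sqrt\xi-y)_+^2$.

Put $y=\eta u$, where $u\in[\eta,1/\eta]$. Then $h=2\ln(u/\eta)$. Up to an additive constant, the limiting revenue is $\eta^2$ times

$$(\rho-u)_+^2-u^{-2}-E(u),\qquad\text{where } 0\le E(u)\le15\eta^2u^2. \tag{4}$$

At $u=\eta^{-1/2}$, this is at least $-16\eta$. For $u\le\rho$, its first two terms equal $(\rho-u-1/u)(\rho-u+1/u)$. For small $\eta$, every maximizer is therefore of one of two types:

- **Type A:** $u\ge4$. Then $h\ge t_0$ and $l=0$.
- **Type B:** $0.8\le u\le1.2$. Then $h\le t_0-1.8$, $l\le1$ and $1-e^{-l}=1-u/\rho\ge0.39$.

At $\rho=1.99$, only type A is optimal, since $u+1/u\ge2$. At $\rho=2.01$, only type B is optimal, since (4) is positive at $u=1$ and negative for $u\ge4$.

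*Step 3: nearly optimal calendars.* Revenue is affine in $\xi$, with slope

$$\sigma(X)=(1-e^{-l-l'})+(1-e^{-l'}).$$

Sorted calendars form a compact set, and the convergence in Step 2 is uniform in $\rho$. For small enough $\beta$, a sorted calendar with small enough loss is therefore as close as we wish to a limiting maximizer. Fix such a $\beta$. By Step 1, the same is true of unsorted calendars.

Hence there is $c_0>0$ such that, for every $\xi$ in the range, each calendar with loss at most $c_0$ has the following properties:

(a) either it holds and $\sigma\le0.1$, or it does not hold and $\sigma\ge0.3$;

(b) it spends at least one unit of $[t_0,T_1]$ above $L$.

Property (b) gives $\mathrm{Inv}(X)\ge z(X)$, so (3) proves (i) for these calendars. For the others, (i) follows from $z(X)\le t_0$.

*Step 4: the tie.* Consider the set of $\xi$ at which some optimal sorted calendar has $\sigma\le0.1$, and the set at which one has $\sigma\ge0.3$. Both sets are closed, and by (a) they cover the range. For small $\beta$, the left endpoint belongs only to the first and the right endpoint only to the second. So they share an interior point $\xi^*$. Let $R^*$ be the optimal revenue there.

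At $\xi^*+\delta$, the optimum is at least $R^*+0.3\delta$. A calendar that holds either loses more than $c_0$ or, by (a), earns at most $R^*+0.1\delta$.

At $\xi^*-\delta$, the optimum is at least $R^*-0.1\delta$. A calendar that does not hold either loses more than $c_0$ or earns at most $R^*-0.3\delta$. This proves (ii). ∎

### 5.3 The Lower Bound

*Proof of Theorem 5.2.* Fix a policy and set $\delta=n^{-1/3}$. Let $P_+$ and $P_-$ be the laws of the seed and the sales up to time $t_0$ under $\xi^*+\delta$ and $\xi^*-\delta$. By Proposition 2.1, the regret on either instance is $(n\beta^2/4)\,\mathbb E[\mathrm{loss}(X)]$, where $X$ is the realized price path.

The two sales intensities agree unless the price is $L$. At price $L$, both are $\Omega(n)$ and they differ by $O(n\delta)$. The likelihood formula for point processes and Lemma 5.3(i) give

$$\mathrm{KL}(P_+\|P_-)\le\mathbb E_+\int_0^{t_0}\frac{(\mu_t^+-\mu_t^-)^2}{\mu_t^-}\,dt=O(n\delta^2)\,\mathbb E_+[z(X)]=O(\delta^2\cdot\mathrm{Regret}).$$

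If this divergence exceeds $1/2$, the regret is $\Omega(\delta^{-2})=\Omega(n^{2/3})$.

Otherwise, Pinsker's inequality gives

$$P_+(X\text{ holds})+P_-(X\text{ does not hold})\ge\tfrac12 .$$

By Lemma 5.3(ii), the regret on one of the two instances is then $\Omega(n\delta)=\Omega(n^{2/3})$. ∎

## 6 Future Work

1. Faster schemes: The exponent in Theorem 3.1 is large. Theorem 4.1 leaves room for running time $f(\varepsilon)\,\mathrm{poly}(N,k)$, and for a fully polynomial scheme when $v_1/v_k$ is bounded.
2. Many prices: Our regret bounds match in $n$, but the optimal dependence on $k$ remains open.
3. Heterogeneous customers: The exponent in Theorem 3.2 depends on the smallest monitoring probability. We do not know whether this is necessary.
4. Inventory: A finite stock links all the pieces of our decomposition, and Proposition 2.1 no longer reduces the problem to calendars.
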